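# Adaptive Nonparametric Regression Beyond Every Fixed Kernel by Shallow Over-Parameterized Neural Networks with Trained Softmax Channel Attention

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a two-layer ReLU network with one softmax channel attention layer, whose temperature is set by a trainable gain $\gamma$. All parameters are trained by gradient descent, with the gain update rectified so that $\gamma$ never decreases. In fixed dimension $d\ge4$, for every nondegenerate sub-Gaussian covariate law and every Hölder smoothness $\beta\ge(d-1)/2$, each iterate has regression risk at most $\gamma^{-2\beta}+\gamma^d/n$ up to logarithms. If the law has a density bounded below on some ball, a single polynomial-time run attains the minimax rate $n^{-2\beta/(2\beta+d)}$, up to logarithms, without knowing $\beta$. We prove that under Gaussian covariates no fixed kernel with polynomially bounded diagonal has this property. For the wide vanilla ReLU network we find the exact obstruction: on almost every infinitely smooth target, including every non-affine polynomial, its risk at the best stopping time is $n^{-(d+3)/(2d+3)+o(1)}$. The lower bound also holds for the limiting dynamics of fixed covariance-based channel attention. The trained softmax network has risk at most $n^{-1+o(1)}$ on the same targets.

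**Index Terms.** Nonparametric Regression, Channel Attention, Adaptation, Saturation, Interpolation Space, Minimax Optimal Rate

## I. Introduction

Wide networks trained by gradient descent (GD) are commonly analyzed through their neural tangent kernel (NTK) [2]. Early-stopped kernel GD is minimax optimal on interpolation spaces of arbitrarily high order [3], [4], which is often read as adaptation to arbitrary smoothness. Yang and Li [1] obtain such rates for a network with fixed covariance-based channel attention, and they prove the same exponent for the vanilla network. They note that their results give no lower bound for vanilla networks and no departure from the kernel regime. This leaves open whether channel attention can do anything that a fixed kernel cannot. We show that it can, once it is a softmax whose temperature is trained.

**Existing works about channel attention.** XCiT [5] applies a softmax with a learnable temperature to the cross-covariance of normalized channels. The matrix in [1] has no softmax, is frozen, and needs an auxiliary sample and a kernel that depends on the covariate law. In [6], a separate stage selects harmonic degrees for polynomial targets on the sphere. Our matrix has the XCiT form and uses only the training inputs.

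**Related works on regression risk.** Gaussian kernels give nearly minimax rates when the bandwidth is tuned [8]. A fixed bandwidth suffices on compact domains if the regularization is exponentially small [9], which for GD means exponential time. Ma and Belkin [10] identified this computational limit of smooth kernels. Prescribed rules for decreasing a bandwidth are studied in [11], and trained eigenvalues in a known basis in [7]. Kohler [12] obtains nearly minimax rates for deep sigmoid networks with bounded covariates.

On the negative side, ridge regression saturates because of its finite qualification [13], and source conditions on bounded domains hide boundary conditions [14], [15]. Our lower bounds concern GD, whose qualification is infinite, under a smooth density with no boundary.

**Contribution.** We prove that the trained attention network adapts to smoothness in polynomial time (Theorems III.1 and III.2), that no fixed kernel does (Theorem III.3), and that the kernels of [1] fail on almost every individual smooth target (Theorem III.4). The proofs draw on three earlier ideas: balancedness of layers [16], square-root-logarithmic path length bounds for gradient flow [17], and the Radon description of ReLU networks [18].

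**Notations.** We write $|\cdot|$ for the Euclidean norm, $B_R$ for the centered ball of radius $R$, $\tilde x=(1,x^\top)^\top$, $q(x)=|\tilde x|$ and $\sigma(t)=[t]_+$. The uniform probability on $\mathbb S^d$ is $du$, and $\|\cdot\|_2$ is the norm of $L^2(du)$. Subscripts $P$ and $n$ indicate the population and empirical $L^2$ norms and inner products. Constants $c,C$ may depend on the fixed law, kernel and target class. The symbol $\Lambda$ denotes a factor $(\log n)^C$ that may change between lines. Throughout, $n$ is sufficiently large, and "whp" means with probability tending to one.

## II. Problem Setup

Fix $d\ge4$. We observe $y_i=f^*(x_i)+\xi_i$ for $i\le n$, where $x_i\sim P$ and $\xi_i\sim\mathcal N(0,\sigma_0^2)$ are all independent and $\sigma_0>0$. The law $P$ on $\mathbb R^d$ satisfies $P(|X|>R)\le2e^{-cR^2}$, and $\mathbb E\tilde X\tilde X^\top$ is nonsingular. The loss is $\mathcal L(f)=\frac12\|y-f\|_n^2$ and the regression risk is $\|f-f^*\|_P^2$.

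### A. Two-Layer Neural Network

Let $\hat\Sigma=n^{-1}\sum_i\tilde x_i\tilde x_i^\top$, and let $z(x)=\hat\Sigma^{-1/2}\tilde x$ be the whitened input. Channel $r$ has preactivation $\gamma u_r^\top z(x)$, where $u_r=w_r/|w_r|$ and $\gamma$ is a shared gain. The uncentered empirical cross-covariance of channels $r$ and $r'$ is then $\gamma^2u_r^\top u_{r'}$. The attention network is

$$
f(x)=\frac1{\sqrt m}\sum_{r,r'=1}^m a_r\mathbf A_{rr'}\,\sigma\big(\gamma u_{r'}^\top z(x)\big),\qquad
\mathbf A_{rr'}=\frac{\exp(\gamma^2u_r^\top u_{r'})}{\sum_{r''}\exp(\gamma^2u_r^\top u_{r''})}. \tag{1}
$$

The vanilla network of [1] is $m^{-1/2}\sum_ra_r\sigma(w_r^\top\tilde x)$. Both of its layers follow gradient flow from $a=0$ and $w_r\sim\mathcal N(0,\kappa^2I)$, with $\kappa\in(0,1)$. Its NTK is $K(x,x')=\mathbb E\,\sigma(w^\top\tilde x)\sigma(w^\top\tilde x')$.

### B. Kernels and Target Functions

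A kernel $G$ is *admissible* if it is continuous, positive semidefinite, independent of $n$, and satisfies $G(x,x)\le Cq(x)^C$. This includes the NTK of a ReLU network of any fixed depth.

Let $T$ be the integral operator of $G$ on $L^2(P)$, with positive eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ and eigenfunctions $e_j$. For $p\ge1$, the kernel $G^{(p)}=\sum_j\lambda_j^pe_j\otimes e_j$ has as its RKHS the interpolation space $[\mathcal H_G]^p$, whose norm we write as $\|\cdot\|_{(p)}$. The associated kernel flow is

$$
\dot g_t=\frac1n\sum_{i=1}^n\omega(x_i)\big(y_i-g_t(x_i)\big)G^{(p)}(\cdot,x_i),\qquad g_0=0,\qquad \omega\in\{1,q^{-2}\}. \tag{2}
$$

The *plain flow* has $p=1$ and $\omega=1$. The choice $G=K$, $p\ge5$, $\omega=q^{-2}$ gives the continuous-time limiting dynamics of the Euclidean attention network in [1].

The Hölder class $\mathcal C^\beta(\mu_0)$ consists of all $f$ with $\|f\|_{C^\beta(B_R)}\le\mu_0R^{\mu_0}$ for every $R\ge1$. A target is *smooth* if for each $\beta$ it lies in some $\mathcal C^\beta(\mu_0)$.

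For a smooth $f$ and a multi-index $\alpha$ of order $\ell\ge2$, let $U_\alpha(s)=[\cos(s\sqrt{-\Delta})\,\partial^\alpha f](0)$. This is the value at the origin of the wave that starts at rest from $\partial^\alpha f$. Put

$$
N_\ell(s)=\partial_s^{\ell-2}\big[s^j(1+s^2)^{-(d+3)/2}\big],\qquad V_\alpha=(U_\alpha/N_\ell)',
$$

where $j=1$ for even $\ell$ and $j=0$ for odd $\ell$. The function $N_\ell$ is odd and is asymptotic to a nonzero multiple of a power of $s$, so $V_\alpha$ is defined for large $s$.

**Definition II.1.** A smooth target is *curved* if there is an $\alpha$ such that, for each $\theta>0$, $\max_{[R,(1+\theta)R]}|V_\alpha|\ge e^{-o(R^2)}$ as $R\to\infty$.

**Proposition II.2.** The following targets are curved:

1. every non-affine function whose Fourier transform is a compactly supported distribution, in particular every non-affine polynomial or trigonometric polynomial;
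2. $\tanh(v^\top x)$ for $v\neq0$;
3. $f+cx_1^2$, for every smooth $f$ and Lebesgue-almost every $c\in\mathbb R$.

Item 3 is the meaning of "almost every smooth target" in this paper.

## III. Main Results

### A. Trained Softmax Channel Attention

Algorithm 1 in Section IV has step size $\eta$ and time horizon $n^{c_T}$. It produces iterates $f_k$ with gains $\gamma_k$ and returns $f_{\hat k}$. The first theorem shows that the gain acts as an inverse bandwidth along the entire trajectory.

**Theorem III.1.** For every $c_T>0$ there is $c_m=c_m(c_T,d)$ with the following property. Let $m\ge n^{c_m}$, $\eta\le n^{-c_m}$, $\beta\ge(d-1)/2$ and $f^*\in\mathcal C^\beta(\mu_0)$. Then whp, simultaneously for all iterates,

$$
\|f_k-f^*\|_P^2\le(\log n)^C\Big(\gamma_k^{-2\beta}+\frac{\gamma_k^d}{n}\Big).
$$

The constant and the probability are uniform over $\mathcal C^\beta(\mu_0)$.

**Theorem III.2.** In Theorem III.1, suppose also that $P$ dominates a positive multiple of Lebesgue measure on some ball, and that $c_T$ exceeds a constant depending only on $P$. Then whp, uniformly over $\mathcal C^\beta(\mu_0)$,

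$$
\|f_{\hat k}-f^*\|_P^2\le(\log n)^C\,n^{-\frac{2\beta}{2\beta+d}}.
$$

No input of the algorithm depends on $\beta$ or $\mu_0$. In particular, its risk is at most $n^{-1+o(1)}$ on every smooth target.

The exponent is minimax optimal [19]. With $m=\lceil n^{c_m}\rceil$ and $\eta=n^{-c_m}$, the running time is polynomial in $n$.

**Technical roadmap for the upper bounds.** The output weights are bounded by the gain. Once the gain passes $L$, convexity in the output weights limits the remaining path length to $O(L\sqrt{\log n})$, until the loss matches that of a degree-$L$ approximant. Hence the gain cannot run ahead of the fit. Label noise prevents it from stalling.

### B. Fixed Kernels under Gaussian Covariates

In this subsection $P=\mathcal N(0,I_d)$. We say that $G$ *learns $\mathcal C^\beta$ at rate $n^{-c}$* if there is an $A$ such that, for all large $n$ and all $f^*\in\mathcal C^\beta(1)$, its plain flow satisfies

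$$
\Pr\Big[\min_{t\le n^A}\|g_t-f^*\|_P^2\le n^{-c}\Big]\ge\tfrac12 .
$$

This allows any polynomial training time and an oracle stopping rule.

**Theorem III.3.** Suppose an admissible kernel $G$ learns some $\mathcal C^{\beta_0}$ at some rate $n^{-c_0}$ with $c_0>0$. Then there is $c_G>0$ such that $G$ learns no $\mathcal C^\beta$ at rate $n^{-1+c_G}$. Consequently, no admissible kernel attains the rates of Theorem III.2 in polynomial time.

**Theorem III.4.** Let $f^*$ be curved, let $\epsilon>0$, and put $r_n=n^{-(d+3)/(2d+3)}$.

1. The target lies in no interpolation space $[\mathcal H_K]^s$ with $s>1$.
2. For $G=K$, every $p\ge1$ and either weight $\omega$, whp $\min_{t\le\exp(n^{1/4})}\|g_t-f^*\|_P^2\ge n^{-\epsilon}r_n$.
3. For the vanilla network $f_t^{\rm van}$ of width $m\ge n^C$, whp

$$
n^{-\epsilon}r_n\le\inf_{t\ge0}\|f_t^{\rm van}-f^*\|_P^2\le(\log n)^Cr_n .
$$

**Technical roadmap for the lower bounds.** A kernel flow needs time about $1/\delta$ to fit the target on a region of probability $\delta$. Gaussian tails contain such regions for every $\delta$. By the time they are fitted, the flow has absorbed noise in polynomially many directions near the origin.

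**Comparison with existing regression risk bounds.** Table I concerns Gaussian covariates and omits subpolynomial factors. By Theorem III.4(1), the guarantee in its first row applies to no curved target.

*Table I*

| Method | Target | Regression risk |
|---|---|---|
| Covariance attention or vanilla network [1] | $[\mathcal H_K]^{s}$, $s\ge5$ | at most $n^{-s(d+3)/(s(d+3)+d)}$ |
| Vanilla network, Theorem III.4 | curved | exactly $n^{-(d+3)/(2d+3)}$ |
| Covariance attention flow, Theorem III.4 | curved | at least $n^{-(d+3)/(2d+3)}$ |
| Trained softmax attention, Theorem III.2 | smooth | at most $n^{-1}$ |
| Trained softmax attention, Theorem III.2 | $\mathcal C^\beta$, $\beta$ unknown | at most $n^{-2\beta/(2\beta+d)}$ |

**Scope.** The rectification of the gain update is used in the proof, and we do not know whether it can be removed. The exponents $c_T$ and $c_m$ are not optimized. The lower bounds do not cover kernels retuned with $n$, as in [8], or vanilla networks outside the kernel regime.

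## IV. Training by Gradient Descent

Put $\bar\gamma=n^{1/(d+1)}$ and $\operatorname{pen}_k=\gamma_k^d(\log n)^{d+1}/n$. Gradients pass through $\mathbf A$, and we take $\sigma'(0)=1$.

**Algorithm 1.**

1. Initialize $a=0$, $\gamma=1$, and independent $w_r$ uniform on $\mathbb S^d$.
2. While $\gamma_k\le\bar\gamma$ and $k\eta<n^{c_T}$, update simultaneously
$$
a\leftarrow a-\eta\nabla_a\mathcal L,\qquad W\leftarrow W-\eta\nabla_W\mathcal L,\qquad\gamma\leftarrow\gamma+\eta[-\partial_\gamma\mathcal L]_+ .
$$
3. Return an iterate $f_{\hat k}$ that minimizes $\mathcal L(f_k)+\operatorname{pen}_k$.

Step 3 is penalized model selection [20] along one trajectory. No schedule is imposed on $\gamma$.

## V. Roadmap of Proofs

Let $k_\gamma(t)=e^{\gamma^2t}/\int e^{\gamma^2u^\top u'}du'$, and let $\mathcal A_\gamma$ be the operator on $L^2(du)$ with kernel $k_\gamma(u^\top u')$. Define

$$
\mathcal Rb(x)=\int b(u)\sigma(u^\top z(x))\,du,\qquad\Phi_\gamma=\gamma\mathcal R\mathcal A_\gamma,\qquad J(\bar a,\gamma)=\mathcal L(\Phi_\gamma\bar a).
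$$

Thus $\Phi_\gamma\bar a$ is the infinitely wide version of (1). The space $\mathcal V_D=\{\mathcal Rb:b\text{ is a polynomial of degree at most }D\}$ has dimension at most $CD^d$.

Using the actual residuals and gains, define

$$
\bar a_0=0,\qquad \bar a_{k+1}=\bar a_k+\eta\,\Phi_{\gamma_k}^*(y-f_k),
$$

where the adjoint refers to $\langle\cdot,\cdot\rangle_n$. Let $(\bar a(t),\gamma(t))$ interpolate $(\bar a_k,\gamma_k)$ linearly between the times $k\eta$, and put $v^2=\|\nabla_{\bar a}J\|_2^2+[-\partial_\gamma J]_+^2$. The first three results hold whp under the assumptions of Theorem III.1, throughout the run.

**Lemma V.1.** Let $\delta=n^{-c_T-4}$. Then $|f_k-\Phi_{\gamma_k}\bar a_k|\le\delta q$ and $0\le\gamma_{k+1}-\gamma_k\le1$. For almost every $t$,

$$
\|\dot{\bar a}+\nabla_{\bar a}J\|_2\,(1+\|\bar a\|_{H^1})\le\delta,\qquad
\big|\dot\gamma-[-\partial_\gamma J]_+\big|\le\delta,\qquad|\dot J+v^2|\le\delta .
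$$

**Lemma V.2.** $\|\bar a(t)\|_2\le\gamma(t)$.

**Theorem V.3.** Let $L\ge1$, and let $b$ be a polynomial of degree at most $L$ with $\|b\|_2\le L^2$. Whenever $\gamma(t)\ge L\log n$, we have $J(t)\le\mathcal L(\mathcal Rb)+2/n$.

**Theorem V.4.** Under the assumptions of Theorem III.2, whp the run ends with $\gamma>\bar\gamma$.

Theorem III.4 rests on the following description of the spectral tail.

**Theorem V.5.** Let $P=\mathcal N(0,I_d)$ and $G=K$, and let $\Pi_\lambda$ project onto the eigenfunctions with eigenvalue at most $\lambda$. For curved $f^*$, as $\lambda\to0$,

$$
\|\Pi_\lambda f^*\|_P^2=\lambda^{1+o(1)},\qquad\|f^*-\Pi_\lambda f^*\|_{\mathcal H_K}\le\lambda^{-o(1)} .
$$

## VI. Conclusion

Under Gaussian covariates, high-order interpolation spaces of the ReLU kernel miss almost every smooth target, and attention that takes powers of this kernel cannot repair the resulting saturation. No admissible kernel avoids both saturation and superpolynomial training time. Softmax channel attention with a trained gain avoids both, because GD sharpens the attention only after the coarser scales have been fitted.

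## Appendix A. Mathematical Tools

We work on the event that $\max_i|x_i|\le\log n$, $cI\preceq\hat\Sigma\preceq CI$, $\|\xi\|_n\le2\sigma_0$ and $\|y\|_n\le\Lambda$. This event holds whp.

Fix a smooth $\chi$ equal to one on $B_1$ and supported in $B_2$. The cutoff target $f^\circ=f^*\chi(\cdot/\log n)$ agrees with $f^*$ on the sample, and $\|f^\circ-f^*\|_P\le1/n$.

**Lemma A.1.** For admissible $G$, whp every $f\in\mathcal H_G$ satisfies

$$
\|f\|_P^2\le2\|f\|_n^2+\tfrac\Lambda n\|f\|_{\mathcal H_G}^2,\qquad\|f\|_n^2\le2\|f\|_P^2+\tfrac\Lambda n\|f\|_{\mathcal H_G}^2 .
$$

*Proof.* Consider i.i.d. Hilbert-space vectors of squared norm at most $M$, with population and empirical second-moment operators $\mathsf C$ and $\mathsf C_n$. For $\lambda=CM\log n/n$, the operator Bernstein inequality [21] gives

$$
\|(\mathsf C+\lambda)^{-1/2}(\mathsf C_n-\mathsf C)(\mathsf C+\lambda)^{-1/2}\|\le1/2
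$$

with probability at least $1-1/n$. Apply this to $G(\cdot,x_i)\mathbf 1\{|x_i|\le\log n\}$, for which $M\le\Lambda$. The omitted part of $\|f\|_P^2$ is at most $\|f\|_{\mathcal H_G}^2/n$. ∎

We use two facts about the sphere. First, the ReLU transform $b\mapsto\int b(u)\sigma(u^\top\cdot)\,du$ multiplies harmonics of degree $\ell$ by numbers of modulus $O((1+\ell)^{-(d+3)/2})$, and this order is exact for all even $\ell$ [22, Appendix D]. Hence, for an even polynomial $h$ of degree at most $L$,

$$
|z|\,h(z/|z|)=\mathcal Rb,\qquad\deg b\le L,\qquad\|b\|_2\le CL^{(d+3)/2}\|h\|_2 . \tag{3}
$$

Second, each $h\in C^\beta(\mathbb S^d)$ is uniformly within $CL^{-\beta}\|h\|_{C^\beta}$ of a polynomial of degree $L$ [23].

**Lemma A.2.**

1. $\|\mathcal Rb\|_{\mathcal H_K}\le C\|b\|_2$.
2. Let $f^*\in\mathcal C^\beta(\mu_0)$ with $\beta\ge(d-1)/2$. For each power of two $L$ there is a polynomial $b_L$ of degree at most $L$ with $\|b_L\|_2\le\Lambda L^2$ and $|\mathcal Rb_L-f^\circ|\le\Lambda L^{-\beta}q$.
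3. For $f\in C_c^\infty(B_R)$ and $R\ge1$, $\|f\|_{\mathcal H_K}\le CR^C\|f\|_{H^{(d+3)/2}(\mathbb R^d)}$.
4. For Gaussian $P$, the eigenvalues of $K$ satisfy $\lambda_k\ge ck^{-(d+3)/d}$.

*Proof.* Up to a constant, $\|f\|_{\mathcal H_K}$ is the least $\|b\|_2$ with $f=\int b(u)\sigma(u^\top\tilde x)\,du$. The substitution $u\mapsto\hat\Sigma^{-1/2}u/|\hat\Sigma^{-1/2}u|$ has Jacobian bounded above and below. This proves 1.

Define $h(\pm z/|z|)=f^\circ(x)/|z(x)|$, extended by zero. The inverse of $x\mapsto z/|z|$ has derivatives bounded by powers of $q(x)$, so $\|h\|_{C^\beta}\le\Lambda$. Take even polynomials $h_L$ with $\|h_L-h\|_\infty\le\Lambda L^{-\beta}$. Applying (3) to $h_1$ and to the differences $h_{2^i}-h_{2^{i-1}}$ gives

$$
\|b_L\|_2\le\Lambda\sum_{2^i\le L}2^{i((d+3)/2-\beta)}\le\Lambda L^2 .
$$

This proves 2.

The same lift, with $\tilde x$ in place of $z$, multiplies integer Sobolev norms by at most $CR^C$. Interpolation and the multiplier estimate give 3.

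Finally, take $k$ disjoint translates of a bump of width $\asymp k^{-1/d}$ in $B_1$. On their span, 3 gives $\|f\|_{\mathcal H_K}^2\le C\|f\|_{L^2}\|f\|_{H^{d+3}}\le Ck^{(d+3)/d}\|f\|_P^2$. The min–max principle gives 4. ∎

Put $\tau=(d-1)/2$. By the Gegenbauer expansion of the exponential [24], $\mathcal A_\gamma$ multiplies harmonics of degree $\ell$ by

$$
\hat k_\gamma(\ell)=I_{\ell+\tau}(\gamma^2)/I_\tau(\gamma^2),
$$

where $I_\mu$ is the modified Bessel function. Define $\Omega_\gamma(\ell)=\gamma\,\partial_\gamma\log\hat k_\gamma(\ell)$ and $\psi_\gamma(\ell)=\ell\operatorname{arsinh}(\ell/\gamma^2)$.

**Lemma A.3.** For all $\gamma>0$ and $\ell\ge0$:

1. $\frac12\psi_\gamma(\ell)\le-\log\hat k_\gamma(\ell)\le(1+\tau)\psi_\gamma(\ell)$.
2. $0\le\Omega_\gamma(\ell)\le2\ell$, and $\Omega_\gamma(\ell)$ is nonincreasing in $\gamma$.
3. If $\ell\le\gamma$, then $\hat k_\gamma(\ell)\ge c$ and $\Omega_\gamma(\ell)\le C$.

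*Proof.* Amos's bounds [25] imply

$$
\operatorname{arsinh}(\mu/s)\le\log\big(I_\mu(s)/I_{\mu+1}(s)\big)\le\operatorname{arsinh}((\mu+1)/s).
$$

Sum over $\mu=\tau,\dots,\tau+\ell-1$, and use $\tau\ge1$ and the concavity of $\operatorname{arsinh}$. This gives 1.

For 2, let $Y_\mu(s)=sI_\mu'(s)/I_\mu(s)$. This is the mean of $\mu+2i$ under weights proportional to the terms of the power series of $I_\mu(s)$. Therefore $Y_\mu(0)=\mu$, and $sY_\mu'\ge0$ because it is the corresponding variance. Bessel's equation gives $sY_\mu'=s^2+\mu^2-Y_\mu^2$.

With $\mu=\ell+\tau$, put $Z=Y_\mu-Y_\tau$ and $H=(\mu^2-\tau^2)/(Y_\mu+Y_\tau)$. Then

$$
sZ'=(Y_\mu+Y_\tau)(H-Z),\qquad\big(I_\mu I_\tau(Z-H)\big)'=-I_\mu I_\tau H'\ge0 .
$$

Hence $Z\ge H\ge0$ and $Z'\le0$. Since $Z(0)=\ell$ and $\Omega_\gamma(\ell)=2Z(\gamma^2)$, this proves 2.

For 3, part 1 gives $\hat k_\gamma(\ell)\ge c$. Monotonicity gives $\Omega_\gamma(\ell)\log2\le\log\big(\hat k_\gamma(\ell)/\hat k_{\gamma/2}(\ell)\big)\le C$. ∎

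## Appendix B. Detailed Proofs for the Attention Network

### A. Proofs of the Key Technical Results

**Proof of Lemma V.1.** In this proof, exponents $C$ depend only on $c_T$ and $d$. Let

$$
\hat F_r(x)=\sum_{r'}\mathbf A_{rr'}\sigma(\gamma u_{r'}^\top z),\qquad F_\gamma(u,x)=\gamma\int k_\gamma(u^\top u')\sigma(u'^\top z)\,du' ,
$$

so that $\Phi_\gamma\bar a=\int\bar a(u)F_\gamma(u,\cdot)\,du$. For unit vectors $u,\vartheta$, for $\gamma\in[1,\bar\gamma+1]$ and for $i,j\in\{0,1\}$, put

$$
M_{ij}=\frac1m\sum_{r'}k_\gamma(u^\top u_{r'})\,(u^\top u_{r'})^i\,\sigma(u_{r'}^\top\vartheta)^j .
$$

The summands are bounded by $n^C$ and are $n^C$-Lipschitz in all arguments. Hoeffding's inequality on a net of mesh $1/m$ shows that whp, at initialization, each $M_{ij}$ is uniformly within $n^Cm^{-1/3}$ of its mean. The mean of $M_{00}$ is one.

At $u=u_r$ and $\vartheta=z/|z|$,

$$
\hat F_r=\gamma|z|\frac{M_{01}}{M_{00}},\qquad\partial_\gamma\hat F_r=\frac{\hat F_r}\gamma+2\gamma^2|z|\frac{M_{11}M_{00}-M_{01}M_{10}}{M_{00}^2}.
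$$

The same formulas with the means give $F_\gamma$ and $\partial_\gamma F_\gamma$. Thus, as long as every $w_r$ has moved by at most $m^{-1/3}$,

$$
|\partial_\gamma^i\hat F_r-\partial_\gamma^iF_\gamma(u_r(0),\cdot)|\le n^Cm^{-1/3}q,\qquad i=0,1. \tag{4}
$$

The same net argument gives, uniformly,

$$
\Big|\frac1m\sum_rF_{\gamma'}(u_r(0),x')\,\partial_\gamma^iF_\gamma(u_r(0),x)-\int F_{\gamma'}(u,x')\,\partial_\gamma^iF_\gamma(u,x)\,du\Big|\le n^Cm^{-1/3}q(x)q(x'). \tag{5}
$$

Suppose inductively that, before step $k$, the residual norms $\|y-f\|_n$ are at most $n$ and the movements are at most $m^{-1/3}$. Then through step $k$ we have $|a_r|\le n^Cm^{-1/2}$ and $\|\bar a\|_{H^1}\le n^C$, and each step changes $(\bar a,\gamma)$ by at most $\eta n^C\le1$.

The vector $w_r$ enters (1) as the query of one row, and as a key and value with weights $\mathbf A_{r'r}\le n^C/m$. Each role contributes at most $n^C/m$ to $\nabla_{w_r}\mathcal L$. The movement through step $k$ is therefore at most $n^C/m\le m^{-1/3}$.

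Now write $a$ as the sum of its updates and apply (4) and (5). This yields

$$
|f_k-\Phi_{\gamma_k}\bar a_k|+|\partial_\gamma f_k-\partial_\gamma\Phi_{\gamma_k}\bar a_k|\le n^Cm^{-1/3}q ,
$$

and the same bound at earlier steps. On the region visited, $\nabla J$ is bounded by $n^C$ and is $n^C$-Lipschitz. The three differential estimates of the lemma therefore hold up to time $k\eta$ with error $n^C(m^{-1/3}+\eta)$, which is at most $\delta$ for large $c_m$.

The third estimate gives $J(k\eta)\le J(0)+1$. Hence $\|y-f_k\|_n\le n$, which closes the induction. ∎

**Proof of Lemma V.2.** View $\Omega_\gamma$ as a multiplier on spherical harmonics. Since $\gamma\,\partial_\gamma\Phi_\gamma=\Phi_\gamma(1+\Omega_\gamma)$,

$$
-\gamma\,\partial_\gamma J=\langle-\nabla_{\bar a}J,(1+\Omega_\gamma)\bar a\rangle .
$$

By Lemma A.3(2) and $\dot\gamma\ge0$, each multiplier $\Omega_{\gamma(t)}(\ell)$ is nonnegative and nonincreasing in time, and $\|(1+\Omega_\gamma)\bar a\|_2\le C\|\bar a\|_{H^1}$. Integrate degree by degree, sum, and apply Lemma V.1:

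$$
\|\bar a(t)\|_2^2\le\langle\bar a,(1+\Omega_\gamma)\bar a\rangle(t)\le2\int_0^t\langle\dot{\bar a},(1+\Omega_\gamma)\bar a\rangle\le2\int_0^t\gamma\dot\gamma+Ct\bar\gamma\delta .
$$

The right side is $\gamma(t)^2-1+o(1)$. ∎

**Proof of Theorem V.3.** Put $X=J-\mathcal L(\mathcal Rb)$. Suppose that $\gamma(t_2)\ge L\log n$ and $X(t_2)>2/n$. Since $\dot J\le\delta$, we have $1/n\le X\le\Lambda$ on $[0,t_2]$.

Choose $t_1<t_2$ with $\gamma(t_1)=L$. On $[t_1,t_2]$ define $a^*(t)=\gamma^{-1}\mathcal A_\gamma^{-1}b$, so that $\Phi_\gamma a^*=\mathcal Rb$ at all these times. Lemma A.3(3) gives

$$
\|a^*\|_2\le C\|b\|_2/\gamma\le CL,\qquad\int_{t_1}^{t_2}\|\dot a^*\|_2\,dt\le C\|b\|_2\int_L^\infty\gamma^{-2}d\gamma\le CL .
$$

Let $\Delta=\|\bar a-a^*\|_2$. Lemma V.2 gives $\Delta(t_1)\le CL$ and $\Delta\le n$. The convexity of $J$ in $\bar a$ gives $\langle\nabla_{\bar a}J,\bar a-a^*\rangle\ge X$, so

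$$
\tfrac12(\Delta^2)'\le-X+\Delta\|\dot a^*\|_2+n\delta .
$$

Integrating up to the time where $\Delta$ is largest shows that $\max\Delta\le CL$. Integrating up to $t_2$ then shows that $\int_{t_1}^{t_2}X\le CL^2$. Moreover,

$$
\int_{t_1}^{t_2}\frac{v^2}X\le\int_{t_1}^{t_2}\frac{\delta-\dot X}{X}\le2\log n .
$$

By Cauchy–Schwarz,

$$
\gamma(t_2)-L\le1+\int_{t_1}^{t_2}v\le1+\Big(\int_{t_1}^{t_2}\frac{v^2}X\Big)^{1/2}\Big(\int_{t_1}^{t_2}X\Big)^{1/2}\le CL\sqrt{\log n}.
$$

This contradicts $\gamma(t_2)\ge L\log n$. ∎

For $\gamma\ge1$, let $D(\gamma)$ be the least integer $D$ with $\psi_\gamma(D)\ge8\log n$. Then $2\le D(\gamma)\le C\gamma\log n$. Lemma A.3(1) gives $\hat k_\gamma(\ell)\le n^{-4}$ for $\ell\ge D(\gamma)$. Together with Lemma V.2, this shows that

$$
\Phi_\gamma\bar a\ \text{ is pointwise within }Cn^{-3}q\text{ of an element of }\mathcal V_{D(\gamma)}. \tag{6}
$$

Since $\psi_\gamma(M\ell)\le M^2\psi_\gamma(\ell)$ for $M\ge1$, the minimality of $D(\gamma)$ also gives

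$$
\hat k_\gamma(\ell)\ge n^{-CM^2}\qquad\text{for }\ell\le MD(\gamma). \tag{7}
$$

**Proof of Theorem V.4.** For each integer $1\le D\le\bar\gamma\log^2n$, we construct a function $h_D$ from the design alone. Put $N=MD$, where $M$ is a large constant integer, and let

$$
Q(\cos\varphi)=\Big(\frac{\sin N\varphi}{N\sin\varphi}\Big)^{2d}.
$$

This is an even polynomial of degree at most $2dN$, with $Q(1)=1$ and $0\le Q(\cos\varphi)\le\min\{1,(N\sin\varphi)^{-2d}\}$.

Consider the grid cubes of side $C_1/N$ inside the ball of Theorem III.2. Each has probability at least $n^{-d/(d+1)}/\Lambda$, so whp all of them contain sample points, for every $D$. Select at least $c(N/C_1)^d$ sample points at mutual distance at least $C_1/N$. Their directions $\vartheta_i=z(x_i)/|z(x_i)|$ satisfy $\sin\angle(\vartheta_i,\vartheta_j)\ge c|x_i-x_j|$. For large $C_1$, the matrix $(Q(\vartheta_i^\top\vartheta_j))$ therefore has off-diagonal row sums at most $1/2$.

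Next take $M$ so large that the number of selected points exceeds $\dim\mathcal V_D$. There is then a unit vector $(c_j)$ for which

$$
h_D=|z|\sum_jc_jQ(\vartheta_j^\top z/|z|)
$$

is empirically orthogonal to $\mathcal V_D$. Diagonal dominance and $Q\le1$ give $c/\sqrt n\le\|h_D\|_n\le C\sqrt n$. Given the design, $\langle y,h_D\rangle_n$ is Gaussian with standard deviation at least $c/n$. A union bound shows that whp

$$
|\langle y,h_D\rangle_n|\ge n^{-2}\quad\text{for all }D. \tag{8}
$$

Suppose that the gain stays at most $\bar\gamma$ until time $n^{c_T}$. Since $\int v^2\le\Lambda$, there is a time at which $\|\nabla_{\bar a}J\|_2\le n^{(1-c_T)/2}$. Take $D=D(\gamma)$ at that time. By (3) and (7), $h_D=\Phi_\gamma a'$ with $\|a'\|_2\le n^{C_2}$, where $C_2$ depends only on $P$. Using (6),

$$
|\langle y,h_D\rangle_n|\le|\langle\nabla_{\bar a}J,a'\rangle|+|\langle\Phi_\gamma\bar a,h_D\rangle_n|\le n^{C_2+(1-c_T)/2}+Cn^{-5/2}.
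$$

For $c_T\ge2C_2+7$, this contradicts (8). ∎

### B. Proofs of Theorems III.1 and III.2

Given the design, project $\xi$ onto the span of the sample values of $\mathcal V_D$ and $f^*$. Chi-square tails show that whp, for all $D\le n$, the projection has squared empirical norm at most $C(D^d+\log n)/n$. We combine this bound with the identity

$$
\mathcal L(f)-\mathcal L(f^*)=\tfrac12\|f-f^*\|_n^2-\langle\xi,f-f^*\rangle_n .
$$

For $f=f_k$, Lemma V.1, (6) and Young's inequality give

$$
\tfrac14\|f_k-f^*\|_n^2+\tfrac12\operatorname{pen}_k\le\mathcal L(f_k)-\mathcal L(f^*)+\operatorname{pen}_k . \tag{9}
$$

For $f=\mathcal Rb_L$, Lemma A.2(2) gives $\mathcal L(\mathcal Rb_L)-\mathcal L(f^*)\le\Lambda(L^{-2\beta}+L^d/n)$.

Let $\Lambda_0\ge1$ be the logarithmic factor in Lemma A.2(2). If $\gamma_k\ge\Lambda_0\log n$, let $L$ be the largest power of two with $\Lambda_0L\log n\le\gamma_k$. Theorem V.3, applied to $b_L$ with $\Lambda_0L$ in place of $L$, gives

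$$
\mathcal L(f_k)-\mathcal L(f^*)+\operatorname{pen}_k\le\Lambda\big(\gamma_k^{-2\beta}+\gamma_k^d/n\big). \tag{10}
$$

For smaller $\gamma_k$, (10) follows from $\mathcal L(f_k)\le\Lambda$.

To pass to the population norm, let $L_*\asymp n^{1/(2\beta+d)}$ be a power of two. Lemmas A.2 and V.2 give

$$
\|\Phi_{\gamma_k}\bar a_k-\mathcal Rb_{L_*}\|_{\mathcal H_K}\le C\gamma_k^2+\Lambda L_*^2 .
$$

Apply Lemma A.1 to this difference and use $d\ge4$:

$$
\|f_k-f^*\|_P^2\le\Lambda\Big(\|f_k-f^*\|_n^2+\operatorname{pen}_k+n^{-\frac{2\beta}{2\beta+d}}\Big). \tag{11}
$$

The last term is at most $\gamma^{-2\beta}+\gamma^d/n$ for every $\gamma$. Thus (9)–(11) prove Theorem III.1.

Under the assumptions of Theorem III.2, the gain rises from $1$ past $\bar\gamma\ge L_*$ by Theorem V.4, in increments of at most one. Some iterate therefore has $\gamma_k\asymp L_*$. The index $\hat k$ minimizes the right side of (9), so by (10) that minimum is at most $\Lambda n^{-2\beta/(2\beta+d)}$. Applying (9) and (11) at $\hat k$ proves Theorem III.2. ∎

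## Appendix C. Proofs of the Lower Bounds

Here $P=\mathcal N(0,I_d)$. Let $S$ be evaluation at the sample, mapping $[\mathcal H_G]^p$ to $\mathbb R^n$ with the inner product $\langle a,b\rangle_\omega=n^{-1}\sum_i\omega(x_i)a_ib_i$. The solution of (2) is

$$
g_t=\mathcal M_ty,\qquad\mathcal M_t=S^*\int_0^te^{-sSS^*}ds .
$$

Spectral calculus gives $\|e^{-sSS^*}Sg\|_\omega\le s^{-1/2}\|g\|_{(p)}$.

### A. Noise Absorbed at Late Times

**Lemma C.1.** Let $G$ be admissible, let $\lambda=n^{-c_1}$ with $0<c_1<1$, and let $k\ge n^c$ satisfy $\lambda_k\ge\lambda\log^3n$. Then whp, $\|g_t-f^*\|_P^2\ge ck/n$ for all $t\in[\lambda^{-p},e^{k/2}]$.

*Proof.* Comparing coefficients gives $\lambda\|f\|_{\mathcal H_G}^2\le\|f\|_P^2+\lambda^p\|f\|_{(p)}^2$. Lemma A.1 therefore yields

$$
\|f\|_P^2\le3\|f\|_n^2+\lambda^p\|f\|_{(p)}^2 .
$$

Let $g\in\operatorname{span}(e_1,\dots,e_k)$ and $t\ge\lambda^{-p}$. Apply this inequality to $g-\mathcal M_tSg=e^{-tS^*S}g$. Since $\omega(x_i)\ge c/\log^2n$,

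$$
\|g-\mathcal M_tSg\|_P^2\le C(\log n)^2\lambda^p\|g\|_{(p)}^2\le\tfrac14\|g\|_P^2 .
$$

Lemma A.1 also gives $|Sg|^2\le3n\|g\|_P^2$. Hence $\mathcal M_t$, as a map from Euclidean $\mathbb R^n$ to $L^2(P)$, has $k$ singular values of size at least $(12n)^{-1/2}$.

A standard Gaussian vector in $\mathbb R^k$ lies in a given ball of radius $\sqrt{c'k}$ with probability at most $(ec')^{k/2}$. Project onto the $k$ leading singular directions. For small $c$, the conditional probability that $\|g_t-f^*\|_P^2\le4ck/n$ is then at most $e^{-k}$.

Finally, $\|\dot g_t\|_P\le C\|S\|\,\|y\|_n\le n$. A union bound over a time grid of spacing $n^{-2}$ completes the proof. ∎

### B. Proof of Theorem III.3

*Eigenvalues.* In the span of $k$ disjoint bumps in $B_1$, choose $f^*\in\mathcal C^{\beta_0}(1)$ orthogonal to $e_1,\dots,e_{k-1}$ and with $\|f^*\|_P\ge ck^{-C}$. We set $\lambda_k=0$ if $T$ has rank below $k$. Since $\|g_t\|_{\mathcal H_G}\le\sqrt t\,\|y\|_n$, the hypothesis provides a function $g$ with $\|g\|_{\mathcal H_G}\le Cn^{A/2}$ and $\|g-f^*\|_P\le n^{-c_0/2}$. Orthogonality gives

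$$
ck^{-C}\le\|f^*\|_P\le n^{-c_0/2}+C\sqrt{\lambda_k}\,n^{A/2}.
$$

Taking $n$ to be a large fixed power of $k$ shows that $\lambda_k\ge k^{-B}$ for some $B\ge1$ and all large $k$.

*Late times.* Apply Lemma C.1 with $\lambda=n^{-1/3}$ and $k=\lfloor n^{1/(4B)}\rfloor$. For any target in any $\mathcal C^\beta(1)$, whp the risk is at least $cn^{-1+1/(4B)}$ at all polynomial times beyond $n^{1/3}$.

*Early times.* Fix $\beta$. Take $f^*=c_\beta\chi(\cdot-x_0)\in\mathcal C^\beta(1)$, where $|x_0|^2=\log n$. The Gaussian density on its support is $n^{-1/2+o(1)}$, so

$$
\mathbb E\|S^*y\|_{\mathcal H_G}\le\mathbb E\big[|f^*(X)|\sqrt{G(X,X)}\big]+C/\sqrt n\le n^{-1/2+o(1)} .
$$

Thus whp $\|g_t\|_{\mathcal H_G}\le t\|S^*y\|_{\mathcal H_G}\le n^{-1/6+o(1)}$ for all $t\le n^{1/3}$. At these times $g_t=o(1)$ uniformly on the support of $f^*$, so the risk is at least $n^{-1/2-o(1)}$.

The theorem follows with $c_G=1/(5B)$. ∎

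### C. Curved Targets and Their Spectral Tails

**Proof of Proposition II.2.** In case 1, $f$ is analytic and non-affine, so $U_\alpha(0)=\partial^\alpha f(0)\ne0$ for some $|\alpha|\ge2$. The function $U_\alpha(s)$ is the pairing of a compactly supported distribution with $\cos(s|\zeta|)$, so it is entire of exponential type. The same holds for

$$
E=(1+s^2)^{(d+3)/2+\ell-1}\big(U_\alpha'N_\ell-U_\alpha N_\ell'\big).
$$

If $E$ vanished identically, $U_\alpha$ would be a multiple of $N_\ell$ on $\mathbb R$, which is impossible because $N_\ell(0)=0$. Fix $s_1$ with $E(s_1)\ne0$.

Apply the two-constants theorem to $E(R\,\cdot)$ on the disc of radius $2+\theta$, slit along $[1,1+\theta]$. This function is bounded by $e^{CR}$, and the harmonic measure of the slit at $s_1/R$ is bounded below. Hence $\max_{[R,(1+\theta)R]}|E|\ge e^{-C'R}$. Since $V_\alpha/E$ is asymptotic to a nonzero multiple of a power of $s$, the target is curved.

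In case 2, take $|\alpha|=3$ with $v^\alpha\neq0$. Then $U_\alpha(s)=v^\alpha\tanh'''(|v|s)$, so $|V_\alpha(s)|\asymp e^{-2|v|s}/|N_3(s)|$.

In case 3, take $\partial^\alpha=\partial_1^2$. Adding $cx_1^2$ adds $c(2/N_2)'$ to $V_\alpha$, and $|(2/N_2)'(i)|\ge1$ for large integers $i$. The set of $c$ with $|V_\alpha(i)|\le i^{-2}$ therefore has measure at most $2i^{-2}$. The Borel–Cantelli lemma completes the proof. ∎

The next lemma constructs a test function that detects the target, while its image under $K$ vanishes on a large ball.

**Lemma C.2.** Let $f^*$ be curved and let $\theta\in(0,1)$. For large $R$ there is a function $\nu$ supported in $B_{(1+\theta)R}$ such that

$$
\int f^*\nu\,dx=1,\qquad\|\nu\|_\infty\le e^{o(R^2)},\qquad\int K(x,x')\nu(x')\,dx'=0\quad\text{for }|x|\le R .
$$

*Proof.* By finite propagation speed and energy estimates, $U_\alpha$ and its derivatives grow at most polynomially, and hence so does $V_\alpha'$. Apply Definition II.1 inside the middle third of $(R,(1+\theta)R)$. It gives a subinterval of length $e^{-o(R^2)}$ on which $V_\alpha$ has constant sign and modulus at least $e^{-o(R^2)}$.

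Choose a smooth bump $\varphi$ on this subinterval with $-2\int\varphi V_\alpha=(-1)^\ell$, each of whose derivatives is bounded by $e^{o(R^2)}$. Put $\rho(s)=\varphi'(|s|)/N_\ell(|s|)$. Then

$$
\int_{\mathbb R}\rho\,U_\alpha=(-1)^\ell,\qquad\int_0^\infty\rho\,N_\ell=0. \tag{12}
$$

Define $\nu_0$ by $\hat\nu_0(\zeta)=\int\rho(s)\cos(s|\zeta|)\,ds$, and put $\nu=\partial^\alpha\nu_0$. Finite propagation speed gives the support of $\nu$, and Fourier inversion gives its size. Integration by parts and (12) give $\int f^*\nu=(-1)^\ell\int\rho\,U_\alpha=1$.

By the Fourier slice theorem, the marginal of $\nu_0$ along every unit vector $e\in\mathbb R^d$ is $\rho$. Consequently,

$$
\int\sigma(b+e^\top x')\,\nu(x')\,dx'=e^\alpha\rho^{(\ell-2)}(-b).
$$

Write the Gaussian weight vector in the definition of $K$ as $w=\varrho\,(b,e)$ with $\varrho>0$, so that $dw=\varrho^d\,d\varrho\,db\,de$. Integrating out $\varrho$ gives

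$$
\int K(x,x')\nu(x')\,dx'=C\iint\sigma(b+e^\top x)\,e^\alpha\rho^{(\ell-2)}(-b)\,(1+b^2)^{-(d+3)/2}\,db\,de .
$$

For $|x|\le R$, only $b>R$ contributes, and there the ReLU is linear. The integral $\int(b+e^\top x)e^\alpha\,de$ is proportional to $b$ for even $\ell$ and is independent of $b$ for odd $\ell$. After $\ell-2$ integrations by parts, the expression is a multiple of $\int_0^\infty\rho N_\ell$, which vanishes by (12). ∎

**Proof of Theorem V.5.** Cut off $f^*$ at radius $\log(1/\lambda)$. The $L^2(P)$ error is at most $\lambda$, and by Lemma A.2(3) the cutoff function has $\mathcal H_K$ norm at most $\lambda^{-o(1)}$. Both upper bounds follow by expanding in eigenfunctions.

For the lower bound, fix $\theta$ and choose $R$ with $e^{-R^2/2}=\lambda^{1+\theta}$. Let $h$ be the function $\nu$ of Lemma C.2 divided by the Gaussian density. Then $Th$ vanishes on $B_R$ and is bounded by $e^{o(R^2)}q$. Therefore

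$$
\langle f^*,h\rangle_P=1,\qquad\|h\|_P^2\le\lambda^{-(1+\theta)^3-o(1)},\qquad\|Th\|_P^2\le\lambda^{1+\theta-o(1)} .
$$

For $g=f^*-\Pi_\lambda f^*$,

$$
|\langle g,h\rangle_P|\le\|T^{-1}g\|_P\|Th\|_P\le\lambda^{-1/2}\|g\|_{\mathcal H_K}\|Th\|_P\to0 .
$$

Hence $\|\Pi_\lambda f^*\|_P\|h\|_P\ge1/2$, which gives $\|\Pi_\lambda f^*\|_P^2\ge\lambda^{(1+\theta)^3+o(1)}$. Since $\theta$ is arbitrary, the theorem follows. ∎

### D. Proof of Theorem III.4

*Part 1.* Membership in $[\mathcal H_K]^s$ implies $\|\Pi_\lambda f^*\|_P^2\le C\lambda^s$. For $s>1$ this contradicts Theorem V.5.

*Part 2.* Put $\lambda=r_n$ and $t_0=\lambda^{-p}$. By Lemma A.2(4), Lemma C.1 applies with $k=n^{d/(2d+3)-o(1)}\ge2n^{1/4}$. It gives risk at least $r_nn^{-o(1)}$ for $t_0\le t\le\exp(n^{1/4})$.

For $t\le t_0$, put $\lambda'=\lambda n^{-\epsilon/2}$, $h=\Pi_{\lambda'}f^*$ and $g=f^*-\Pi_\lambda f^*$. Then

$$
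\langle g_t,h\rangle_P=\langle g_t,T^ph\rangle_{(p)}=\int_0^t\langle e^{-sSS^*}y,\,ST^ph\rangle_\omega\,ds .
$$

Split $y$ into $g$, $f^*-g$ and $\xi$. The noise part of the integrand has conditional standard deviation at most $\sigma_0\|T^ph\|_n/\sqrt n$. By Markov's inequality, whp

$$
\sup_{t\le t_0}|\langle g_t,h\rangle_P|\le\Lambda\Big(\sqrt{t_0}\,\|g\|_{(p)}+t_0\|f^*-g\|_P+\frac{t_0}{\sqrt n}\Big)\|T^ph\|_P .
$$

We have $\|g\|_{(p)}\le\lambda^{(1-p)/2}\|g\|_{\mathcal H_K}$ and $\|T^ph\|_P\le\lambda'^p\|h\|_P$. By Theorem V.5, the right side is at most $n^{-p\epsilon/2+o(1)}\sqrt\lambda\,\|h\|_P$, while $\|h\|_P=n^{-\epsilon/4+o(1)}\sqrt\lambda$. The supremum is therefore $o(\|h\|_P^2)$.

Since $\langle f^*,h\rangle_P=\|h\|_P^2$, we obtain $\|g_t-f^*\|_P^2\ge\|h\|_P^2/4\ge n^{-\epsilon}r_n$ for all $t\le t_0$.

*Part 3.* Consider the plain flow of $K$ at time $t=1/r_n$, and let $\hat\lambda_i$ be the eigenvalues of $SS^*$. From $g_t-f^\circ=-e^{-tS^*S}f^\circ+\mathcal M_t\xi$ we get

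$$
\mathbb E_\xi\Big[\|g_t-f^\circ\|_n^2+\tfrac1t\|g_t-f^\circ\|_{\mathcal H_K}^2\Big]\le\frac{2\|f^\circ\|_{\mathcal H_K}^2}t+\frac{2\sigma_0^2}n\sum_i\min\{1,t\hat\lambda_i\}.
$$

As in [1], split $K$ at harmonic degree $L$ into a kernel of rank at most $CL^d$ and a positive remainder with diagonal at most $CL^{-3}q^2$. The sum is then at most $C(L^d+tL^{-3})$. Take $L\asymp t^{1/(d+3)}$. Since $\|f^\circ\|_{\mathcal H_K}\le\Lambda$, Markov's inequality and Lemma A.1 give risk at most $\Lambda r_n$ whp.

Let $\lambda_0$ be the least eigenvalue of $(K(x_i,x_j))$. Whp the sample points are $1/n$-separated. Disjoint bumps and Lemma A.2(3) then interpolate any unit vector of values with RKHS norm at most $n^C$, so $\lambda_0\ge n^{-2C}$. The residual decays at least as fast as $e^{-\lambda_0t/n}$, so the flow moves by at most $1/n$ in $L^2(P)$ after time $\exp(n^{1/4})$. Part 2 thus holds for the plain flow at all times.

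Finally, put $M=2+n+\max_iq(x_i)+\|y\|_n+1/\lambda_0\le n^C$. We use the all-time coupling of [1, Lemma G.5 and Proposition G.6], which holds for arbitrary fixed labels. It implies that, if $m\ge CM^{20}$, then with probability at least $1-1/n$ over the initialization every gradient-flow trajectory satisfies

$$
\sup_{t\ge0,\,x\in\mathbb R^d}\frac{|f_t^{\rm van}(x)-g_t(x)|}{q(x)}\le CM^9m^{-1/4}.
$$

For a sufficiently large polynomial width this is at most $1/n$, and both risk bounds transfer to the network. ∎
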